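# Subquadratic algorithms for stochastic uncapacitated lot-sizing problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give exact algorithms for stochastic uncapacitated lot-sizing, with or without backlogging, on a scenario tree with $n$ nodes, $T$ periods, $S$ scenarios and nonnegative data. They use $O(nT\log n)$, $O(nS\log^3 n)$ or $O((n\log n)^{5/3})$ arithmetic operations on any tree, and $O((n\log n)^{3/2})$ when all scenarios have the same length. The best previous bound known to us is $O(n^2)$. Reductions from triangle and 5-clique detection show that, under the combinatorial clique hypothesis, no combinatorial algorithm improves the exponents $3/2$ and $5/3$.

**Keywords:** Stochastic programming; Lot-sizing; Dynamic programming; Computational complexity

## 1. Introduction

In the uncapacitated lot-sizing problem, a planner meets a sequence of demands while trading setup costs against production and holding costs. Wagner and Whitin [15] solved the deterministic $n$-period problem in $O(n^2)$ time. This was later reduced to $O(n\log n)$ in [3,6,14].

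The stochastic version studied in [8] replaces the sequence of periods by a scenario tree $\mathcal T=(\mathcal V,\mathcal E)$ with root 1. We write $i^-$ for the parent of node $i$, $\mathcal C(i)$ for its children, and $\mathcal V(i)$ for the nodes of the subtree rooted at $i$. The tree has $n$ nodes and $S$ leaves, and a longest root-to-leaf path has $T$ nodes. It has a *common horizon* if all leaves lie in period $T$.

Node $i$ has demand $d_i$, setup cost $\beta_i$, and unit production, holding and backlogging costs $\alpha_i,h_i,\bar h_i$. All data are nonnegative, and probabilities are absorbed into the costs. With zero initial inventory and backlog, the stochastic uncapacitated lot-sizing problem (SULS) is

$$
\begin{aligned}
\min\ &\sum_{i\in\mathcal V}(\alpha_ix_i+\beta_iy_i+h_is_i+\bar h_i\bar s_i)\\
\text{s.t. }&s_{i^-}-\bar s_{i^-}+x_i=d_i+s_i-\bar s_i,\\
&x_i\le My_i,\qquad x_i,s_i,\bar s_i\ge0,\qquad y_i\in\{0,1\},\qquad \forall i\in\mathcal V,
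\end{aligned}
$$

where $M$ is sufficiently large. We allow $\bar h_i=\infty$, which forbids backlog at node $i$. The model therefore covers the problems with and without backlogging.

Guan and Miller [9] proved that the value functions of SULS are piecewise linear and gave a polynomial algorithm. Huang and Küçükyavuz [10] treated noncrossing random lead times, for which Jiang and Guan [11] obtained an $O(n^2)$ algorithm. Guan [7] obtained $O(n^2)$ with backlogging. Zhao and Guan [16] converted the dynamic programs into integral extended formulations. A state in their recursion pairs a node with a cumulative demand that may come from any branch of the tree, so there can be quadratically many states. To our knowledge, the improvement on quadratic time achieved in the deterministic case has had no counterpart for general scenario trees.

In this paper, we obtain such an improvement. Time is counted in arithmetic operations and comparisons, and all algorithms are deterministic.

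| Scenario tree | Running time | Result |
|---|---|---|
| arbitrary | $O(nT\log n)$ | Theorem 1 |
| arbitrary | $O(nS\log^3 n)$ | Theorem 2(a) |
| common horizon | $O((n\log n)^{3/2})$ | Theorem 2(b) |
| arbitrary | $O((n\log n)^{5/3})$ | Theorem 2(c) |

In particular, the time is $O(n\log n)$ for any fixed number of periods. It is $O(n\log^2n)$ for common-horizon trees that branch at every nonleaf node.

We also explain the two fractional exponents. Detecting a negative-weight triangle in an $N$-vertex graph reduces to a common-horizon instance with $O(N^2)$ nodes. Detecting a negative-weight 5-clique reduces to a general instance with $O(N^3)$ nodes (Theorem 3). Under the combinatorial clique hypothesis, stated in Section 4, both exponents are therefore optimal among combinatorial algorithms. We do not claim optimality against algorithms that use fast matrix multiplication.

## 2. Value function algorithm for SULS

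We first write the recursion in terms of cumulative production. We then show that each node changes the value function in few places, and implement only those changes.

**Optimality conditions and dynamic programming:** Let $D_i$ and $X_i$ be the cumulative demand and cumulative production from the root through node $i$. We call $X_i$ the *level* at $i$. Put $\Delta=\max_iD_i$, and assume $\Delta>0$. Truncating all levels at $\Delta$ does not increase the cost. Define

$$
\phi_i(X)=h_i(X-D_i)^++\bar h_i(D_i-X)^+,
$$

and let $\pi_i(0)=0$ and $\pi_i(z)=\beta_i+\alpha_iz$ for $z>0$. SULS minimizes $\sum_i[\pi_i(X_i-X_{i^-})+\phi_i(X_i)]$ subject to $X_{i^-}\le X_i\le\Delta$, with $X_{1^-}=0$.

Suppose for now that every $\bar h_i$ is finite. Let $V_i(X)$ be the optimal cost of $\mathcal V(i)$ when the entering level is $X\in[0,\Delta]$. Then

$$
\begin{aligned}
W_i(X)&=\phi_i(X)+\sum_{l\in\mathcal C(i)}V_l(X),\\
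\mu_i(X)&=\min_{X\le Y\le\Delta}\{\alpha_iY+W_i(Y)\},\\
V_i(X)&=\min\{W_i(X),\ \beta_i-\alpha_iX+\mu_i(X)\},
\end{aligned}\tag{1}
$$

and the optimal value is $V_1(0)$. Set

$$
n_i=|\mathcal V(i)|,\qquad \Lambda_i=\{0,\Delta\}\cup\{D_j:j\in\mathcal V(i)\},\qquad \Lambda=\Lambda_1 .
$$

The next lemma is a form of the production path property of [7,9].

**Lemma 1.** *The functions $W_i$ and $V_i$ are continuous and piecewise linear. The minimum defining $\mu_i(X)$ is attained in $\{X\}\cup\Lambda_i$. If $\lambda<\lambda'$ are consecutive points of $\Lambda_i$, then $W_i$ and $V_i$ are concave on $[\lambda,\lambda']$, and on this interval*

$$
V_i(X)=\min\{W_i(X),\ \beta_i-\alpha_iX+\mu_i(\lambda')\}.\tag{2}
$$

**Proof.** We use induction from the leaves. The claims for $W_i$ follow from those for the children, since $\Lambda_l\subseteq\Lambda_i$ and $\phi_i$ is affine on $[\lambda,\lambda']$. A concave function on an interval attains its minimum at an endpoint. This proves the claim about $\mu_i$, and gives

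$$
\mu_i(X)=\min\{\alpha_iX+W_i(X),\ \mu_i(\lambda')\}\qquad\text{for }X\in[\lambda,\lambda'].
$$

Substituting into (1) and using $\beta_i\ge0$ yields (2). Since (2) holds on every closed interval between consecutive points of $\Lambda_i$, the claims for $V_i$ follow. □

Thus some optimal plan has all its levels in $\Lambda$, and our algorithms return such a plan. This also handles infinite backlogging costs. Let $C_0$ be the cost of producing $\Delta$ at the root and nothing elsewhere, and let $\delta$ be the smallest gap in $\Lambda$. Replace each infinite $\bar h_i$ by $(C_0+1)/\delta$. The new problem is a relaxation, and a plan with levels in $\Lambda$ that uses a forbidden backlog costs more than $C_0$. The returned plan is therefore optimal for the original problem.

**Representation of the value functions:** We store a continuous piecewise linear function as

$$
f(X)=f(0)+\sum_z\sigma_z(X-z)^+ .
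$$

The keys $z$ are kept in a balanced search tree, with subtree sums of $\sigma_z$ and $z\sigma_z$. During a descent, the value and one-sided slopes of $f$ at each visited key are available in constant time. Evaluation, insertion, deletion, and binary search on a monotone value or slope within a given interval thus take logarithmic time.

Adding two functions amounts to uniting their search trees, with the coefficients of equal keys added. For trees of sizes $a\le b$, this takes $O(1+a\log(1+b/a))$ time, including maintenance of the sums [12].

**Theorem 1.** *SULS can be solved in $O(nT\log n)$ time. For finite backlogging costs, the algorithm also produces a representation of $V_1$ with $O(nT)$ keys.*

**Proof.** Process the nodes from the leaves upward. At node $i$, form $W_i$ by uniting the representations of $\phi_i$ and the children's value functions. Sort $\Lambda_i$, evaluate $W_i$ on it, and compute $\mu_i$ on $\Lambda_i$ by suffix minima.

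On each of the at most $n_i+1$ intervals in Lemma 1, the difference between $W_i$ and the affine function in (2) is concave. It is therefore positive on a single subinterval, possibly empty. One search on the slope finds the maximum of the difference. If that maximum is positive, two searches on the value find the endpoints of the subinterval.

By (2), $V_i$ is the affine function on these subintervals and equals $W_i$ elsewhere. Before changing the search tree, compute $V_i(0)$ and the one-sided slopes of $V_i$ at all the endpoints. Then delete the keys in the closed subintervals and insert the endpoints with their new slope changes. This creates at most $2(n_i+1)$ keys.

Since $\sum_in_i\le nT$, only $O(nT)$ keys are ever created, and each is deleted at most once. All work other than unions thus takes $O(nT\log n)$ time.

For a union, let $a$ and $b$ count all keys ever created in the histories of the two operands. Its cost is

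$$
O\big(1+(a+b)\log(a+b)-a\log a-b\log b\big),
$$

because this expression is nondecreasing in each argument and bounds the cost quoted above. These terms telescope to $O(nT\log(nT))=O(nT\log n)$.

Finally, retain at each node the subintervals on which it produces and the corresponding minimizers of $\mu_i$. A forward pass then recovers an optimal plan from any entering level. □

The algorithm applies equally to a subtree $\mathcal V(l)$, with $n$ and $T$ replaced by its size and number of periods.

## 3. Subquadratic algorithms for SULS

When $T$ is large, Theorem 1 can still take quadratic time. We now compute tables of $V_i$ on $\Lambda$ only at selected nodes, and pass over the paths between them without evaluating most states.

**Dynamic programming along a path:** Number the nodes of a downward path $1,\dots,k$. For $j<k$, let $g_j$ be $\phi_j$ plus the value functions of the children of $j$ that are off the path. Put $g_k=\phi_k$ and $V_{k+1}=\sum_{l\in\mathcal C(k)}V_l$. For $X\in\Lambda$, let $X^{\rm next}$ be its successor in $\Lambda$, with $\mu_j(\Delta^{\rm next})=\infty$. By Lemma 1,

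$$
\begin{aligned}
W_j(X)&=g_j(X)+V_{j+1}(X),\\
\mu_j(X)&=\min\{\alpha_jX+W_j(X),\ \mu_j(X^{\rm next})\},\\
V_j(X)&=\min\{W_j(X),\ \beta_j-\alpha_jX+\mu_j(X)\}.
\end{aligned}\tag{3}
$$

Consider a rectangle $J\times Q$, where $J$ consists of consecutive path nodes and $Q$ of consecutive points of $\Lambda$.

- Its *inputs* are $V_{\max J+1}$ on $Q$ and $\mu_j((\max Q)^{\rm next})$ for $j\in J$.
- Its *outputs* are $V_{\min J}$ on $Q$ and $\mu_j(\min Q)$ for $j\in J$.

We call the rectangle *affine* if each $g_j$, $j\in J$, is affine on $Q$. Such a rectangle can be processed in time nearly proportional to its perimeter. The convex hull and matrix searching tools used below are those of the deterministic algorithms [3,14]. Propagating only the boundary values of a block is a device familiar from sequence alignment [5].

**Lemma 2.** *Given the inputs of an affine rectangle $J\times Q$ and the coefficients of its functions $g_j$, its outputs can be computed in $O(|J|\log n+|Q|\log^2n)$ time.*

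**Proof.** Renumber so that $J=\{1,\dots,k\}$. Put $e=\min Q$ and $e'=\max Q$. Let $G_j=g_j+\dots+g_k$, and let $\Gamma_j$ be its slope on $Q$. First apply (3) at the single level $e'$, which gives all $\mu_j(e')$ in $O(k)$ time. For $X\in Q$, define

$$
\rho_j(X)=\min_{Y\in Q,\ Y\ge X}\{\alpha_jY+G_j(Y)+V_{k+1}(Y)\}.
$$

We claim that

$$
\mu_j(X)=\min\{\alpha_jX+W_j(X),\ \mu_j(e'),\ \rho_j(X)\}.\tag{4}
$$

By (3), $\mu_j(X)$ is the minimum of

$$
\alpha_jX_j+\sum_{t=j}^kg_t(X_t)+\sum_{t=j+1}^k\pi_t(X_t-X_{t-1})+V_{k+1}(X_k)
$$

over sequences $X\le X_j\le\dots\le X_k$ in $\Lambda$. The three terms in (4) are the minima under the additional restrictions $X_j=X$, $X_j\ge e'$ and $X_j=X_k$, respectively.

Choose an optimal sequence with $X_j$ largest, and suppose it satisfies none of these restrictions. Then $X<X_j<e'$, and $X_j=\dots=X_{t-1}<X_t$ for some $t\le k$. Vary this common initial level over $Q\cap[X,\min\{X_t,e'\}]$, continuing to charge the setup at $t$. The resulting cost is an affine function of the level, and it is minimized strictly between the endpoints. It is therefore constant. The right endpoint gives an optimal sequence with larger $X_j$, a contradiction. This proves (4).

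We next compute $\mu_j(e)$. Up to a known constant, $\rho_j(e)$ is the minimum of $(\alpha_j+\Gamma_j)Y+V_{k+1}(Y)$ over $Q$. Construct the lower convex hull of the points $(Y,V_{k+1}(Y))$, and find each $\rho_j(e)$ by binary search. For $j=k,\dots,1$, equation (4) and the first and last lines of (3) now give $W_j(e)$, $\mu_j(e)$ and $V_j(e)$.

It remains to compute $V_1$ on $Q$. Substitute (4) into the last line of (3). The first term of (4) can be dropped because $\beta_j\ge0$. Unrolling the recursion gives

$$
\begin{aligned}
V_1(X)=G_1(X)+\min\Big\{\,&V_{k+1}(X),\\
&\min_{j\in J}\,[\beta_j+\mu_j(e')-\alpha_jX-G_j(X)],\\
&\min_{Y\in Q,\ Y\ge X}[f(Y-X)+V_{k+1}(Y)]\Big\},
\end{aligned}\tag{5}
$$

where $f(z)=\min_{j\in J}[\beta_j+(\alpha_j+\Gamma_j)z]$. Both $f$ and the second term in (5) are lower envelopes of $k$ lines. They can be built in $O(k\log n)$ time and evaluated in $O(\log n)$ time.

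For the third term, split $Q$ into a lower and an upper half. For $X$ in the lower half and $Y$ in the upper half, let $A(X,Y)=f(Y-X)+V_{k+1}(Y)$. Concavity of $f$ gives

$$
A(X,Y)+A(X',Y')\ge A(X,Y')+A(X',Y)\qquad(X<X',\ Y<Y').
$$

Hence $A$ is a Monge matrix after its columns are reversed. The row minima of an $a\times b$ Monge matrix can be found with $O(a+b)$ operations and entry evaluations [2]. Recursing within both halves, down to the case $Y=X$, computes the third term in $O(|Q|\log^2n)$ time. □

**Lemma 3.** *Consider a path of $k$ nodes for which $V_{k+1}$ is known on $\Lambda$. Then $V_1$ can be computed on $\Lambda$*

*(a) in $O(k(p+1)\log n+n\log^2n)$ time, if $g_1,\dots,g_k$ are given with $p=O(n^2)$ keys in total;*

*(b) in $O(n\log^3n)$ time, if $g_j=\phi_j$ for all $j$.*

**Proof.** For (a), sort the keys. They cut $\Lambda$ into at most $p+1$ blocks $Q$, and each rectangle $\{1,\dots,k\}\times Q$ is affine. Apply Lemma 2 to the blocks from right to left.

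For (b), note that $D_1\le\dots\le D_k$. We process an arbitrary rectangle $J\times Q$ recursively, skipping empty rectangles. Let $t$ be the median of $J$, and let $J^-$ and $J^+$ be the nodes of $J$ before and after $t$. Put $Q^-=\{X\in Q:X\le D_t\}$ and $Q^+=Q\setminus Q^-$. Process, in this order,

$$
J^+\times Q^+,\qquad (J^-\cup\{t\})\times Q^+,\qquad (\{t\}\cup J^+)\times Q^-,\qquad J^-\times Q^- .
$$

The inputs of each rectangle are available when it is reached. The second rectangle is affine because $X>D_j$ throughout it, and the third because $X\le D_j$. Recurse on the other two.

There are $O(\log n)$ recursion levels. Within one level, the subproblems have disjoint sets $J$ and disjoint sets $Q$. Each level therefore takes $O(n\log^2n)$ time by Lemma 2. □

**Decomposition of the scenario tree:** We now use Theorem 1 near the leaves and Lemma 3 elsewhere.

**Theorem 2.** *SULS, with or without backlogging, can be solved*

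*(a) in $O(nS\log^3n)$ time on every scenario tree;*

*(b) in $O((n\log n)^{3/2})$ time on every common-horizon scenario tree;*

*(c) in $O((n\log n)^{5/3})$ time on every scenario tree.*

**Proof.** A rooted tree with $\ell$ leaves can be partitioned into at most $2\ell$ downward paths, such that every node other than the last of its path has exactly one child. For (a), apply Lemma 3(b) to these paths of $\mathcal T$, from the bottom up. Each resulting table is added once to the input of its parent path. The total time is $O(nS\log^3n)$.

For (b) and (c), we choose an integer $B$ and a set $\mathcal U$ of nodes, closed under taking parents, with two properties:

- the tree induced by $\mathcal U$ has at most $n/B$ leaves;
- every subtree outside $\mathcal U$ has at most $B$ periods.

Theorem 1 computes the value functions of all maximal subtrees outside $\mathcal U$ in $O(nB\log n)$ time, with $O(nB)$ keys in total. If $\mathcal U$ is empty, we are done.

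Otherwise, partition the tree induced by $\mathcal U$ into paths as above, and cut these into pieces of at most $B$ nodes. This gives $O(n/B)$ paths, which we process from the bottom up using Lemma 3(a). To form the input $V_{k+1}$ of a path, add the tables of the last node's children in $\mathcal U$. Then evaluate the sum of its other children's functions on $\Lambda$ by sorting their keys and sweeping. If $p^*$ is the total number of keys in the functions $g_j$ over all paths, the running time is

$$
O\!\left(nB\log n+Bp^*\log n+\frac{n^2\log^2n}{B}\right).\tag{6}
$$

For (b), take $B=\lceil(n\log n)^{1/2}\rceil$ and let $\mathcal U$ consist of the nodes in periods at most $T-B$. Each leaf of $\mathcal U$ has at least $B$ descendants, so both properties hold. Only leaves of $\mathcal U$ have children outside $\mathcal U$. Thus $g_j=\phi_j$ on every path and $p^*=O(n)$. Expression (6) becomes $O((n\log n)^{3/2})$.

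For (c), take $B=\lceil(n\log n)^{1/3}\rceil$ and $\mathcal U=\{i:n_i>B\}$. Both properties hold again, and $p^*=O(nB)$. Expression (6) becomes $O((n\log n)^{5/3})$.

To recover a plan, record a minimizer whenever (3), (4) or (5) is evaluated. Each minimizer specifies a stretch of decisions and refers to a previously computed value. Following these records from level 0 at the root, and using the forward pass of Theorem 1 outside $\mathcal U$, gives an optimal plan with levels in $\Lambda$ within the same time bounds. □

## 4. Conditional lower bounds for SULS

We first introduce two modeling devices, and then use them to encode triangles and 5-cliques. All instances in this section forbid backlogging.

**Idle nodes and menus:** An *annotated instance* is a SULS instance with integer demands and zero holding costs, together with two kinds of restrictions.

- An *idle* node may not produce.
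- A node $i$ with $D_i=0$ may carry a *menu*, which is a finite set of positive integers with prices of either sign. The level $X_i$ must belong to the menu, and its price is added to the objective.

Let $\bar q$ be the largest menu point or cumulative demand, and put $Z=\sum_i(\beta_i+\alpha_i\bar q)$. After its levels are truncated at $\bar q$, any feasible plan costs at most $Z$, prices excluded.

**Lemma 4.** *A feasible annotated instance can be converted in linear time into an ordinary SULS instance whose optimal value differs by a known constant. The only change to the tree is one new leaf for each menu point, attached to the node carrying that menu.*

**Proof.** Let $t^*$ be the sum, over all menus, of the largest absolute price. Put $H=Z+2t^*+1$, and give every idle node setup cost $H$.

Consider a menu $q_1<\dots<q_\nu$ with prices $t_1,\dots,t_\nu$, and set $q_0=0$ and $t_0=H$. Give its node holding cost $H$. For $r=1,\dots,\nu$, attach a leaf with demand $q_r$, zero unit production and holding costs, and setup cost

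$$
H(q_r-q_{r-1})+t_{r-1}-t_r\ge0 .
$$

This setup is needed exactly when the menu node has level $X<q_r$. If $r\ge0$ is the largest index with $q_r\le X$, the holding cost and the necessary leaf setups sum to

$$
(Hq_\nu-t_\nu)+t_r+H(X-q_r).
$$

Subtract the constants $Hq_\nu-t_\nu$ from the objective. Every feasible annotated plan then keeps its cost, so the new optimum is at most $Z+t^*$. By Section 2, the new instance has an optimal plan with integer levels. An integer plan that violates a menu or produces at an idle node costs at least $H-t^*>Z+t^*$. Hence the optimal values agree. □

We also use the following observation. A path of nodes with zero demands and holding costs raises the level by $z>0$ at minimum cost $\min_j(\beta_j+\alpha_jz)$. Thus any nondecreasing concave piecewise linear function $f$ on $[0,\infty)$ with $f(0)=0$ is realized by a path with one node per piece. We call this path a *chain for $f$*.

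In the next two lemmas, the input is a complete multipartite graph with $m$ vertices per part and integer edge weights $w$ of absolute value at most $K$, where $K\ge1$. Each part is indexed by $\{1,\dots,m\}$, and the letters $a,b,c,r,u$ identify the parts. The weight of a clique is the sum of its edge weights.

**Reduction for common-horizon trees:** The root will choose two vertices of a triangle, and each branch will test one choice of the third.

**Lemma 5.** *From a tripartite graph one can construct in $O(m^2)$ time an annotated instance whose optimal value is negative if there is a negative triangle, and zero otherwise. After conversion, its tree has $\Theta(m^2)$ nodes and common horizon $m+3$.*

**Proof.** Put $R=8K$ and define

$$
\begin{aligned}
p_{ab}&=(m+1)Rb+w(a,b),& q_{bc}&=(m+1)Rb-cR-w(b,c),\\
e_{ac}&=cR-w(a,c),& f_a(z)&=\sum_{c=1}^m\min\{z,e_{ac}\}.
\end{aligned}
$$

The root has zero demand and costs. For each $a$, attach a chain for $f_a$, which has $m+1$ nodes. Its last node carries the menu $\{p_{ab}:1\le b\le m\}$ with zero prices. Also attach a path of $m+1$ idle nodes with zero demands, whose last node carries the menu of all $q_{bc}$. These points are distinct and positive, and the root must produce up to one of them.

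Suppose that $X_1=q_{bc}$. The first menu point of chain $a$ at or above this level is $p_{ab}$. Since $f_a$ is nondecreasing, the chain costs $f_a(z)$, where

$$
z=p_{ab}-q_{bc}=cR+w(a,b)+w(b,c).
$$

We have $e_{ac'}<z$ for $c'<c$ and $e_{ac'}>z$ for $c'>c$. Therefore

$$
f_a(z)=\Big[\sum_{c'\le c}e_{ac'}+(m-c)\big(cR+w(a,b)+w(b,c)\big)\Big]+\min\{0,\ w(a,b)+w(a,c)+w(b,c)\}.
$$

Let the price of $q_{bc}$ be minus the sum of the bracket over $a$. All prices can be computed in $O(m^2)$ time from the sums $\sum_aw(a,b)$ and the prefix sums of $\sum_ae_{ac}$. The optimal value is

$$
\min_{b,c}\sum_a\min\{0,\ w(a,b)+w(a,c)+w(b,c)\},
$$

which proves the claim. □

**Reduction for general trees:** Now the root will choose three vertices $c,r,u$. Each branch represents a fourth vertex $a$, and the period in which that branch produces selects the fifth vertex $b$.

**Lemma 6.** *From a 5-partite graph one can construct in $O(m^3)$ time an annotated instance whose optimal value is negative if there is a negative 5-clique, and zero otherwise. After conversion, its tree has $\Theta(m^3)$ nodes and $\Theta(m^2)$ periods.*

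**Proof.** Double all weights and add 1 to each edge between the first two parts. Every 5-clique now has odd weight, and the negative cliques are unchanged. Let $K$ bound the new absolute weights. Define

$$
P=96K^2m,\qquad R=12mP,\qquad L=8mR^2,
$$

$$
\kappa_0=0,\qquad \kappa_b=1+\frac{b}{12Km}\quad(1\le b\le m).
$$

Then $\kappa_b\le2$ and $(\kappa_b-\kappa_{b-1})P\ge8K$.

*The root.* Let $\ell_{ru}=2L((r-1)m+u)$ and $I_{ru}=(\ell_{ru}-2L,\ell_{ru}]$. For each triple $(c,r,u)$, put

$$
\begin{aligned}
\omega&=w(c,r)+w(c,u)+w(r,u),&\xi&=P(m+1-r+u)+\omega,\\
\zeta&=L+cR+\xi,&q_{cru}&=\ell_{ru}-\zeta .
\end{aligned}
$$

Here $0<\xi\le R/4$ and $0<\zeta-L\le2mR<L$. Hence the $q_{cru}$ are distinct positive integers, with $q_{cru}\in I_{ru}$. The root has zero demand and costs, and carries these points as its menu. Their prices are specified at the end.

*The branches.* Fix $a$, which we suppress in the notation. For $b\ge1$, define

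$$
\begin{aligned}
w_1(b,c)&=w(a,b)+w(a,c)+w(b,c),\\
w_2(b,r)&=w(a,r)+w(b,r),\\
w_3(b,u)&=w(a,u)+w(b,u),
\end{aligned}
$$

and let all three be zero for $b=0$. The clique $(a,b,c,r,u)$ has weight $w_1+w_2+w_3+\omega$. Set

$$
\sigma_b(r)=\kappa_bP(m+1-r)-w_2(b,r),\qquad \tau_b(u)=\kappa_bPu-w_3(b,u).
$$

Since $|w_2|,|w_3|\le2K$, the difference $\sigma_b(r)-\sigma_{b-1}(r)$ is positive and nonincreasing in $r$. Likewise, $\tau_b(u)-\tau_{b-1}(u)$ is positive and nondecreasing in $u$.

Attach to the root a main path of zero-demand nodes. From top to bottom it consists of groups $b=m,m-1,\dots,0$, each containing $m$ nodes $(b,c')$, $1\le c'\le m$. Producing $z>0$ units at node $(b,c')$ costs

$$
\pi_{bc'}(z)=12mz+6c'\big(c'R-2(z-L)\big)+\kappa_b(z-L-c'R)+w_1(b,c').
$$

The slope $12(m-c')+\kappa_b$ is nonnegative, and the intercept is at least $4R+10L-3K>0$. These are therefore valid unit and setup costs. The last node of the main path carries the menu of all $\ell_{ru}$, with prices $(Z+1)\ell_{ru}$. Here $Z$ is the bound defined before Lemma 4 for the completed instance; it does not depend on prices.

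To the last node of each group $b\ge1$, attach the following.

1. For $r=1,\dots,m$, attach a leaf with demand $\ell_{rm}$ and zero setup cost. Choose the unit costs so that those of leaves $r,\dots,m$ sum to $(\sigma_b(r)-\sigma_{b-1}(r))/L$. They are nonnegative by the monotonicity above.
2. Attach a chain for the function $f_b$ with $f_b(0)=0$ and slope $(\tau_b(u)-\tau_{b-1}(u))/L$ on $[2L(m-u),2L(m-u+1)]$, for $u=m,\dots,1$, with the last piece extended to infinity. This function is increasing and concave. The chain ends in the menu $\{\ell_{1m},\dots,\ell_{mm}\}$ with zero prices.

Let $g_b(X)$ be the optimal total cost of these attachments at entering level $X$. For $X\in I_{ru}$, leaves $r,\dots,m$ produce their shortfalls, and the chain costs $f_b(\ell_{rm}-X)$. Thus $g_b$ is affine on $I_{ru}$, and the slope of $g_1+\dots+g_b$ there is

$$
-\big(\sigma_b(r)+\tau_b(u)\big)/L.\tag{7}
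$$

Write $G_a=g_1+\dots+g_m$.

*The cost of a branch.* Suppose that $X_1=q_{cru}$. Because of the prices $(Z+1)\ell_{ru}$, an optimal plan ends the main path at its first available menu point, which is $\ell_{ru}$. The path therefore produces $\zeta$ units in total, and all its levels lie in $I_{ru}$.

Production in group $b$ raises the levels entering the attachments of groups $b,\dots,1$. Their costs change at the rate (7). The total cost is thus concave in the production quantities on the main path, so it is optimal to produce all $\zeta$ units at one node. The branch costs

$$
(Z+1)\ell_{ru}+G_a(q_{cru})+\min_{b,c'}\Big\{\pi_{bc'}(\zeta)-\big(\sigma_b(r)+\tau_b(u)\big)\frac{\zeta}{L}\Big\}.\tag{8}
$$

For every $b$, the best choice is $c'=c$. Indeed, if $v=c-c'\ne0$, then

$$
\begin{aligned}
\pi_{bc'}(\zeta)-\pi_{bc}(\zeta)&=6Rv^2+12\xi v+\kappa_bRv+w_1(b,c')-w_1(b,c)\\
&\ge(6R-3R-2R)|v|-6K>0 .
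\end{aligned}
$$

For $b=0$ and $c'=c$, the expression in braces in (8) is $\pi_{0c}(\zeta)$. For $b\ge1$, we have

$$
\pi_{bc}(\zeta)=\pi_{0c}(\zeta)+\kappa_b\xi+w_1,\qquad \sigma_b(r)+\tau_b(u)=\kappa_b(\xi-\omega)-w_2-w_3 .
$$

The expression in braces therefore equals

$$
\pi_{0c}(\zeta)+(w_1+w_2+w_3+\omega)+\eta,\qquad
\eta=(\kappa_b-1)\omega-\big(\sigma_b(r)+\tau_b(u)\big)\frac{\zeta-L}{L}.
$$

Since $|\omega|\le3K$ and $0\le\sigma_b(r)+\tau_b(u)\le4mP+4K\le R$,

$$
|\eta|\le\frac14+\frac{2mR^2}{L}=\frac12 .
$$

Clique weights are odd integers, so adding $\eta$ does not change their signs.

*The root prices.* Give $q_{cru}$ the price

$$
-\sum_a\big[(Z+1)\ell_{ru}+G_a(q_{cru})+\pi_{0c}(\zeta)\big].
$$

The optimal value becomes

$$
\min_{c,r,u}\ \sum_a\min\Big\{0,\ \min_{b\ge1}(w_1+w_2+w_3+\omega+\eta)\Big\},
$$

which is negative if a negative 5-clique exists, and zero otherwise.

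Each branch has $\Theta(m^2)$ nodes and menu points, and $\Theta(m^2)$ periods. The root menu has $m^3$ points. To compute its prices, note that

$$
G_a(q_{cru})=2(m-u)\sigma_m(r)+2m\sum_{r'>r}\sigma_m(r')+2\sum_{u'>u}\tau_m(u')+\big(\sigma_m(r)+\tau_m(u)\big)\frac{\zeta}{L}.
$$

For fixed $(r,u)$, this is affine in $\zeta$. Using suffix sums, its two coefficients can be summed over $a$ for all $(r,u)$ in $O(m^3)$ time. Each price then takes constant time. □

**Dependence on the horizon:** Splitting the graph into blocks, as is standard for such problems [13], gives instances with shorter horizons.

**Theorem 3.** *Let $k\in\{3,5\}$ and $1\le m\le N$. Consider a complete $k$-partite graph with $N$ vertices per part and integer weights in $[-K,K]$, where $K\ge1$. One can construct in $O(n)$ time an $n$-node SULS instance without backlogging and a number $C$, such that the optimal value is less than $C$ exactly when the graph has a negative $k$-clique. The data are nonnegative integers bounded by a polynomial in $NK$. Moreover,*

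*(a) for $k=3$, the tree has a common horizon, $n=\Theta(N^3/m)$ and $T=\Theta(m)$;*

*(b) for $k=5$, we have $n=\Theta(N^5/m^2)$ and $T=\Theta(m^2)$.*

**Proof.** Divide each part into $\lceil N/m\rceil$ groups of size $m$, duplicating vertices to fill the last group. Apply Lemma 5 or Lemma 6 to every choice of one group from each part. Join the resulting $\lceil N/m\rceil^k$ annotated instances under an idle root with zero demand. The optimal value is the sum of their optimal values, so it is negative exactly when a negative clique exists.

For $k=5$, multiply all costs and prices by $12KmL$, with the constants of Lemma 6, to make them integers. Now apply Lemma 4, and let $C$ be its constant. The size and time bounds follow from the lemmas, and every number constructed is polynomially bounded. □

**Corollary 1.** *Let $0<\varepsilon\le\gamma$, and consider graphs with polynomially bounded integer weights.*

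*(a) If $\gamma\le1/2$ and SULS without backlogging can be solved in $O(n^{1+\gamma-\varepsilon})$ time on common-horizon trees with $T=O(n^\gamma)$, then negative triangles can be detected in $O(N^{3-2\varepsilon})$ time.*

*(b) If $\gamma\le2/3$ and the same running time is possible on all trees with $T=O(n^\gamma)$, then negative 5-cliques can be detected in $O(N^{5-3\varepsilon})$ time.*

**Proof.** In Theorem 3, take $m=\lceil N^{3\gamma/(1+\gamma)}\rceil$ for $k=3$ and $m=\lceil N^{5\gamma/(2+2\gamma)}\rceil$ for $k=5$. In both cases $m\le N$, $n=\Theta(N^{k/(1+\gamma)})$ and $T=\Theta(n^\gamma)$. The total time is $O(N^{k-k\varepsilon/(1+\gamma)})$, which gives the stated bounds. □

Ordinary $k$-clique detection is a special case. Take $k$ copies of the vertex set, give adjacent pairs weight $-1$, and give all other pairs weight $k^2$.

The *combinatorial clique hypothesis* asserts that, for fixed $k\ge3$ and $\varepsilon>0$, no combinatorial algorithm detects a $k$-clique in $O(N^{k-\varepsilon})$ time; see [1,13]. As usual, "combinatorial" is an informal term that excludes algebraic methods such as fast matrix multiplication. Our algorithms and reductions use no such methods. Under the hypothesis, Theorems 1 and 2 and Corollary 1 therefore determine the best combinatorial exponent for trees with $T=O(n^\gamma)$, $0<\gamma\le1$. It is

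$$
1+\min\{\gamma,\tfrac12\}\quad\text{for common-horizon trees},\qquad
1+\min\{\gamma,\tfrac23\}\quad\text{for arbitrary trees}.
$$

## 5. Conclusions

Although the dynamic program for SULS can have quadratically many states, the problem can be solved in subquadratic time on every scenario tree, with or without backlogging. The time is nearly linear when the number of periods or scenarios is polylogarithmic.

Theorem 3 and Corollary 1 are unconditional, but the optimality of the exponents is conditional and concerns combinatorial algorithms only. Negative-triangle reductions were traditionally used to obtain lower bounds for all algorithms from the all-pairs shortest paths hypothesis. Alman and Vassilevska Williams [4] have recently refuted that hypothesis, and we do not rely on it. Whether their algebraic techniques can lower the exponents $3/2$ and $5/3$ for SULS remains open.
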